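\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\av}[1]{\langle #1\rangle}

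\title{The vanishing age-diffusion limit in bilinear control\\ of age--space structured populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Age-structured control problems are often replaced by models with many age classes, or regularized by a small diffusion in age. We determine the limit of the optimal values for bilinear age--space systems with renewal, bounded Lipschitz feedback coefficients, and diagonal, age-independent spatial diffusion. Both approximations have the same limit, which is the value of a control problem with one additional space dimension. It agrees with the original value when the running cost is concave in the density. Concavity is also necessary if agreement is required for all models and all affine perturbations of a $C^2$ state cost. For linear dynamics and full-state quadratic tracking, an explicit bound on the adjoint guarantees agreement. Its constant is sharp: just above it, a scalar problem with smooth data and a unique optimal control has a strictly smaller limit. In that problem a gap persists for stable, convergent, dissipative finite-difference semi-discretizations of any order. Gaps also occur under pure harvesting, and for sign-changing controls the ratio of the two values can be arbitrarily large. Whenever there is a gap, asymptotically optimal $N$-class controls have total variation in age at least of order $\sqrt N$.
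\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks whether the usual approximations of ageing preserve the optimal value of a bilinear population control problem. Yu, Wang and Liang \cite{YWL} derived optimality conditions for age--space systems with endogenous feedback. The central difficulty in their analysis is that transport in age has no smoothing effect. To obtain a more regular model they add a term $-\eps\partial_{aa}y$, while noting that this changes the equation \cite[Remark 4.2]{YWL}. Dividing the population into age classes introduces a similar diffusion implicitly. We show that the effect of this diffusion on the control problem can survive the limit $\eps\to0$, and we identify it exactly.

Let $\cI=(0,A)$ be the age interval, $Q=(0,T)\times\cI\times\Omega$, and $D=\partial_t+\partial_a$. The density $y(t,a,x)\in\R^n$ satisfies
\begin{equation}
\label{eq:state}
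\begin{gathered}
Dy+Ly+\cA(E_y,a,x)y+\cK(u)y=F,\qquad y(0)=y^0,\\
y(t,0,x)=b[y](t,x):=\int_\cI\cB(E_y,a,x)\,y(t,a,x)\,da .
\end{gathered}
\end{equation}
Here $L$ is a spatial diffusion operator, $\cK(u)=\sum_{j=1}^m u_jK_j(a,x)$, and
\[
E_y(t,a,x)=\int_\cI\int_\Omega\chi(a,x,a',x')\,y(t,a',x')\,dx'\,da'
\]
is a vector of feedback variables. The admissible set $\Uad$ consists of the measurable maps from $Q$ to a compact box $U\subset\R^m$. The cost is
\[
J(y,u)=\Psi(\cO y)+\int_Q\ell(t,a,x,y,u),
\]
where $\cO y$ is a finite vector of time-averaged observations. The main example is the tracking cost of \cite{YWL},
\begin{equation}
\label{eq:tracking}
J(y,u)=\frac12|\cO y-d|^2+\frac\gamma2\int_Q|C_Iy-y_d|^2+\frac\alpha2\int_Q|u|^2,
\end{equation}
with a constant matrix $C_I$, $y_d\in L^2(Q)$, $\alpha>0$ and $\gamma\ge0$. Write $V$ for the infimum of the cost subject to \eqref{eq:state}.

We consider two approximations. The \emph{age-diffusion model} replaces $D$ by $D-\eps\partial_{aa}$, with boundary conditions
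\begin{equation}
\label{eq:viscous}
y-\eps\partial_ay=b[y]\quad\text{at }a=0,\qquad \partial_ay=0\quad\text{at }a=A.
\end{equation}
In the \emph{age-class model}, $y$ equals $y_i(t,x)$ on the $i$th of $N$ intervals of length $h=A/N$. The equation and the initial data are averaged over each interval, and $\partial_ay$ is replaced by
\begin{equation}
\label{eq:classes}
(y_i-y_{i-1})/h,\qquad y_0:=b[y].
\end{equation}
In this case we put $\eps=h/2$. For either model, $V_\eps$ denotes the infimum of the cost.

For each fixed control the approximate costs converge to the exact cost. The optimizer, however, may treat cohorts differently when their birth dates differ by about $\sqrt\eps$. In the variable $\xi=(a-t)/\sqrt\eps$, age diffusion mixes these cohorts at a rate of order one. This suggests the \emph{lifted problem}
\begin{equation}
\label{eq:lifted}
\begin{gathered}
DY+LY-\partial_{\xi\xi}Y+\cA(E_{\av Y})Y+\cK(v)Y=F,\\
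Y|_{a=0}=b[\av Y],\qquad Y|_{t=0}=y^0 .
\end{gathered}
\end{equation}
Here $\xi$ ranges over the circle $\T_R=\R/R\mathbb Z$, and $\av\cdot$ is the mean over $\xi$. The control $v(t,a,x,\xi)$ takes values in $U$. Let $W_R$ be the infimum of
\[
J(Y,v):=\Psi(\cO\av Y)+\int_Q\av{\ell(t,a,x,Y,v)},
\]
and put $W=\inf_{R>0}W_R$. Controls independent of $\xi$ show that $W\le V$. We say that the problem has a \emph{gap} if $W<V$.

Our standing hypotheses are Assumptions~\ref{ass:diffusion}--\ref{ass:cost}. In particular, the data of the equation are bounded, $\cA$ and $\cB$ are Lipschitz in $E$, and $L$ is diagonal and independent of age. No infimum is assumed to be attained.

\paragraph{Main result A: the limit problem.}
For both approximations, and for every ageing scheme in the sense of Definition~\ref{def:scheme},
\[
\lim_{\eps\to0}V_\eps=W=\lim_{R\to\infty}W_R .
\]
No convexity or smallness is needed (Theorem~\ref{thm:limit}). If there is a gap, asymptotically optimal controls have total variation in age at least $c\,\eps^{-1/2}$ (Corollary~\ref{cor:oscillation}).

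\paragraph{Main result B: the role of concavity.}
There is no gap if $\ell$ is concave in $y$, whatever the feedback and the function $\Psi$. This covers costs linear in the density, harvest yields, and \eqref{eq:tracking} with $\gamma=0$. Conversely, every $C^2$ state cost that is not concave has a gap in some model, after a quadratic control cost and suitable affine terms are added (Theorems~\ref{thm:concave} and~\ref{thm:converse}).

\paragraph{Main result C: a sharp adjoint criterion.}
Suppose that $\cA,\cB$ do not depend on $E$, and take \eqref{eq:tracking} with $C_I=\mathrm{Id}$ and $\gamma>0$. If a stationary control has an adjoint $\bar p$ with
\[
\sum_j|K_j^\top\bar p|^2\le\alpha\gamma\quad\text{a.e.},
\]
then it is optimal and there is no gap (Theorem~\ref{thm:adjoint}). The right-hand side cannot be multiplied by any constant larger than one. This remains so for scalar problems with smooth data, a unique optimal control and global quadratic growth (Theorem~\ref{thm:gap}).

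\paragraph{Main result D: extent of the gap.}
In the non-spatial example of Theorem~\ref{thm:gap}, stable, convergent, dissipative finite-difference semi-discretizations with a fixed interior stencil underestimate $V$ in the limit, regardless of their order (Theorem~\ref{thm:schemes}). Other scalar examples have a gap under pure harvesting, or have $V/W$ arbitrarily large when the control may change sign (Propositions~\ref{prop:harvest} and~\ref{prop:ratio}).

\medskip
Section~\ref{sec:literature} discusses earlier work. Section~\ref{sec:setting} sets up the three models, and Section~\ref{sec:limit} proves the limit theorem. Section~\ref{sec:criteria} gives criteria for the absence or presence of a gap. Section~\ref{sec:examples} contains the examples.

\section{Literature Review}
\label{sec:literature}

Optimality conditions for age-structured systems go back to Brokate \cite{Brokate}; see also \cite{Anita,FTV}. Nonlocal age--space systems with bilinear control are treated in \cite{AS,YWL}, and both papers identify the lack of compactness of the states as an obstacle. Compartments connected by constant ageing rates, as in \eqref{eq:classes}, are standard in epidemiology \cite{Hethcote}.

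There are positive approximation results for methods that do not diffuse across cohorts. Colombo, Gwiazda and Rosi\'nska \cite{CGR} use the escalator boxcar train with controls of bounded variation in time. Veliov \cite{Veliov} discretizes parametrized differential equations coupled through integrals. For the continuity equation with a controlled velocity, Ciampa and Rossi \cite{CR} prove a vanishing-viscosity theorem under convexity hypotheses. Stable and convergent schemes are known to fail in the control of waves \cite{Zuazua}. There numerical dissipation is a remedy, whereas here it causes the failure.

The closest phenomenon known to us is the fragmentation of optimal resources in the stationary logistic equation with small spatial diffusion. Mazari and Ruiz-Balet \cite{MRB} show by periodization that oscillating resources keep an advantage as the diffusivity vanishes. They identify the upper limit of the values with the supremum over all diffusivities, and they prove that the variation of the optimizers blows up. A rate is given in \cite{MNP}. Our upper bound uses a periodization of the same kind. In our setting the fast variable moves with the cohorts, and the cohorts interact through births and feedback. We obtain the full limit, its independence of the scheme, and criteria for a gap. We know of no earlier result of this kind for age-structured control.

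Several tools are borrowed. Unfolding and the use of arbitrarily large cells come from homogenization \cite{CDG,Muller}. Independent randomization is used for aggregative optimization in \cite{BLOPW}. Bounds on the adjoint certify global optimality in \cite{ADH}. Brock and Xepapadeas \cite{BX} found that diffusion can destabilize a spatially homogeneous optimum, and Proposition~\ref{prop:mode} applies that idea to the variable $\xi$. No theorem of \cite{YWL} is used in the proofs.

\section{State equation, ageing schemes, and the lifted problem}
\label{sec:setting}

The habitat $\Omega$ is a bounded Lipschitz domain. We also allow $\Omega$ to be a single point, with $L=0$, and call this the non-spatial case. The measures on $\Omega$ and $\T_R$ are normalized to have mass one. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm in all free variables.

\subsection{Structural assumptions}

\begin{assumption}[Spatial diffusion]
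\label{ass:diffusion}
The operator $L$ acts by $(Ly)_i=-\nabla_x\cdot(\Sigma_i(x)\nabla_xy_i)$, with no-flux boundary conditions. Each $\Sigma_i$ is measurable, bounded, symmetric and uniformly elliptic.
\end{assumption}

The semigroup $H_s=e^{-sL}$ is then strongly continuous on $L^1(\Omega)$ and compact on $L^2(\Omega)$ for $s>0$. On each component it is a contraction in $L^1$ and in $L^\infty$ \cite{Ouhabaz}.

\begin{assumption}[Coefficients]
\label{ass:coefficients}
The functions $y^0,F,\chi,K_j,\cA,\cB$ are bounded and measurable. The matrices $\cA$ and $\cB$ are Lipschitz in $E$, uniformly in $(a,x)$.
\end{assumption}

The scalar observable and the nonlocal interaction of \cite{YWL} can both be taken as components of $E_y$. A coefficient that grows with $E$ can be truncated whenever $E_y$ has a common a priori bound in the exact, approximate and lifted models.

\begin{assumption}[Cost]
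\label{ass:cost}
The function $\Psi$ is continuous, and $(\cO y)_i=\int_Q\Theta_i\cdot y$ with $\Theta_i\in L^1(Q)$. For every closed ball $B\subset\R^n$, the running cost $\ell$ belongs to $L^1(Q;C(B\times U))$.
\end{assumption}

We can approximate $\Theta_i$ by bounded functions, and $\ell$ by simple functions with Lipschitz values. Hence, for states with a given uniform bound, there is a continuous nondecreasing $\omega$ with $\omega(0)=0$, independent of $R$, such that
\begin{equation}
\label{eq:modulus}
|J(Y,v)-J(Y',v')|\le\omega\big(\|Y-Y'\|_1+\|v-v'\|_1\big).
\end{equation}

\subsection{Ageing schemes and mild formulations}

Let $\Gamma_s(\xi)=(4\pi s)^{-1/2}e^{-\xi^2/4s}$. In the next definition, $G_\eps(s,\cdot,a')$ is the age density after time $s$ of an individual of initial age $a'$, and $q_\eps(s,\cdot)$ is that of a newborn.

\begin{definition}[Ageing scheme]
\label{def:scheme}
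An ageing scheme is a family of nonnegative measurable kernels $G_\eps(s,a,a')$ and $q_\eps(s,a)$, indexed by a set of $\eps\in(0,1]$ accumulating at zero, such that for all $s\in(0,T]$
\begin{gather}
\label{eq:S1}
\int_\cI G_\eps\,da\le1,\qquad\int_\cI q_\eps\,da\le1,\qquad
\int_\cI G_\eps(s,a,a')\,da'+\int_0^sq_\eps(s',a)\,ds'=1,\\
\label{eq:S2}
\lim_{\eps\to0}\int_\cI\int_\cI\big|G_\eps(s,a,a')-\Gamma_{\eps s}(a-a'-s)\big|\,da\,da'=0 .
\end{gather}
\end{definition}

Thus ageing creates no mass, preserves constants, and obeys a local central limit theorem. Appendix~\ref{app:schemes} verifies these properties for \eqref{eq:viscous} and \eqref{eq:classes}.

Functions are extended by zero to negative times and to ages outside $\cI$, unless stated otherwise. Let $P_s$ be the heat semigroup on $\T_R$, that is, convolution of periodic functions with $\Gamma_s$. Define
\begin{align*}
(\cS_0b)(t,a)&=H_ty^0(a-t)+H_ab(t-a),\\
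(\cS_\eps b)(t,a)&=\int_\cI G_\eps(t,a,a')H_ty^0(a')\,da'+\int_0^tq_\eps(s,a)H_sb(t-s)\,ds,\\
(\cG_0g)(t,a)&=\int_0^tH_sg(t-s,a-s)\,ds,\\
(\cG_\eps g)(t,a)&=\int_0^t\int_\cI G_\eps(s,a,a')H_sg(t-s,a')\,da'\,ds,\\
(\cG^Rg)(t,a)&=\int_0^tH_sP_sg(t-s,a-s)\,ds .
\end{align*}
The exact model ($\eps=0$), the approximate model and the lifted model are understood in the mild sense:
\begin{align}
\label{eq:mild}
y&=\cS_\eps b[y]+\cG_\eps\big(F-\cA(E_y)y-\cK(u)y\big),\\
\label{eq:mild-lifted}
Y&=\cS_0b[\av Y]+\cG^R\big(F-\cA(E_{\av Y})Y-\cK(v)Y\big).
\end{align}
The corresponding reduced costs are $j_0(u)$, $j_\eps(u)$ and $j^R(v)$.

\begin{lemma}[Well-posedness and stability]
\label{lem:stability}
Write any of these equations as $y=\cM_uy$. It has a unique bounded solution $y(u)$, and
\[
\|y(u)\|_\infty\le C,\qquad\|y(u)-y(u')\|_1\le C\|u-u'\|_1 .
\]
If $\|w\|_\infty\le M$, then $\|w-y(u)\|_1\le C_M\|w-\cM_uw\|_1$. The constants do not depend on $\eps$, $R$, $L$ or the controls.
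\end{lemma}

\begin{proof}
Put $|w(t)|_*=\int_\cI\|w(t,a)\|_\infty\,da$. The births generated by $w$ at time $t$ are bounded by $C|w(t)|_*$. By \eqref{eq:S1}, or directly from the formulas for $\cS_0,\cG_0,\cG^R$,
\begin{align*}
|\cM_uw(t)|_*&\le C+C\int_0^t|w(s)|_*\,ds,\\
\|\cM_uw(t)\|_\infty&\le C+C\sup_{s\le t}|w(s)|_*+C\int_0^t\|w(s)\|_\infty\,ds .
\end{align*}
By induction, the Picard iterates starting at zero are uniformly bounded, first in $|\cdot|_*$ and then in $L^\infty$. For $w,w'$ bounded by $M$ we also have
\[
\|\cM_uw(t)-\cM_{u'}w'(t)\|_1\le C_M\int_0^t\big(\|w(s)-w'(s)\|_1+\|u(s)-u'(s)\|_1\big)\,ds .
\]
Hence the iterates converge. Gronwall's inequality gives uniqueness and the two $L^1$ estimates.
\end{proof}

\section{The limit of the optimal values}
\label{sec:limit}

Assumptions~\ref{ass:diffusion}--\ref{ass:cost} hold from now on, and an ageing scheme is fixed. In this section, error terms in identities between functions are measured in $L^1$.

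\subsection{Compactness of age averages}

We write $w_i\rightsquigarrow w$ if the $w_i$ and $w$ are uniformly bounded on $Q$ and
\[
\int_\cI\phi(a)(w_i-w)\,da\to0\quad\text{in }L^1((0,T)\times\Omega)\qquad\text{for every }\phi\in C[0,A].
\]
It suffices to check this for a countable dense set of $\phi$.

\begin{lemma}[Continuity of the couplings]
\label{lem:couplings}
If $w_i\rightsquigarrow w$, then $E_{w_i}\to E_w$ and $b[w_i]\to b[w]$ in $L^1$, and $\cO w_i\to\cO w$.
\end{lemma}

\begin{proof}
Finite sums of products $\phi(a)c(t,x)$, with $\phi$ continuous and $c$ bounded, are dense in $L^1(Q)$. Thus $\int_\cI\psi\,(w_i-w)\,da\to0$ in $L^1$ for every $\psi\in L^1(Q)$. This gives the claim for $\cO$. For $E$, take $\psi=\chi(a,x,\cdot,\cdot)$ and use dominated convergence in $(a,x)$. For the births, take $\psi=\cB(E_w)$ and use the Lipschitz continuity of $\cB$.
\end{proof}

Let $\widetilde\cG_\eps$ be defined as $\cG_\eps$, with the kernel $\Gamma_{\eps s}(a-a'-s)$ in place of $G_\eps$. By \eqref{eq:S2} and dominated convergence in $s$,
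\begin{equation}
\label{eq:gaussian}
\sup_{\|g\|_\infty\le1}\|\cG_\eps g-\widetilde\cG_\eps g\|_1\to0 .
\end{equation}

\begin{lemma}[Inflow]
\label{lem:inflow}
If $b_\eps\to b$ in $L^1$, then $\cS_\eps b_\eps\to\cS_0b$ in $L^1(Q)$. For $\phi\in C[0,A]$, the functions $s\mapsto\int_\cI q_\eps(s,a)\phi(a)\,da$ converge in $L^1(0,T)$ to $\phi$, extended by zero.
\end{lemma}

\begin{proof}
By \eqref{eq:S1} and \eqref{eq:S2}, $\int_0^tq_\eps(s,a)\,ds\to\mathbf1_{\{a<t\}}$ in $L^1(\cI)$ for each $t\in(0,T]$. Therefore the measures $q_\eps\,ds\,da$ converge weakly to the measure $ds$ carried by the diagonal $a=s<\min(T,A)$. Their $s$-marginals take values in $[0,1]$ and converge weakly to $\mathbf1_{\{s<A\}}$, hence also in $L^1$. Integrating $|\phi(a)-\phi(\min(s,A))|$ against $q_\eps$ now proves the second claim.

For the first claim, the part containing $y^0$ converges by \eqref{eq:S2}. The birth part is a uniformly bounded operator on $L^1$, so we may take $b_\eps=b$. The function
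\[
(s,a)\mapsto\int_0^T\|H_sb(t-s)-H_ab(t-a)\|_{L^1(\Omega)}\,dt
\]
is continuous and vanishes on the diagonal. Its integral against $q_\eps$ therefore tends to zero. Since $\int_0^Tq_\eps(s,a)\,ds\to\mathbf1_{\{a<T\}}$ in $L^1$, the claim follows.
\end{proof}

\begin{lemma}[Compactness]
\label{lem:compactness}
Let $y_\eps$ solve \eqref{eq:mild} with arbitrary controls $u_\eps\in\Uad$. Every sequence $\eps\to0$ has a subsequence along which $y_\eps\rightsquigarrow y$ for some $y$.
\end{lemma}

\begin{proof}
Write $y_\eps=\cS_\eps b_\eps+\cG_\eps g_\eps$ as in \eqref{eq:mild}. Pass to a subsequence along which $y_\eps,b_\eps,g_\eps$ converge weakly-$*$ in $L^\infty$, and let $y$ be the limit of $y_\eps$. Fix $\phi$ and $t$. By \eqref{eq:S2} and Lemma~\ref{lem:inflow}, in $L^1(\Omega)$,
\[
\int_\cI\phi\,y_\eps(t)\,da=\int_\cI\phi(a+t)H_ty^0(a)\,da+\int_0^tH_s\psi_\eps(s)\,ds+o(1),
\]
where
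\[
\psi_\eps(s)=\phi(s)b_\eps(t-s)+\int_\cI\phi(a+s)g_\eps(t-s,a)\,da .
\]
The functions $\psi_\eps$ are bounded and converge weakly-$*$. The integral over $(0,\eta)$ is $O(\eta)$. The integral over $(\eta,t)$ is the image of a weakly convergent sequence under the compact operator $H_\eta$. Thus the left-hand side converges strongly for each $t$. By dominated convergence it converges in $L^1((0,T)\times\Omega)$, and its limit must be $\int_\cI\phi y\,da$.
\end{proof}

\subsection{Unfolding and folding}

For a function $w$ on $Q$, define a function on $Q\times\T_R$ by
\[
(\cU_\eps w)(t,a,x,\xi)=w(t,a+\sqrt\eps\,\xi,x),\qquad0\le\xi<R .
\]
This operation preserves products and does not increase the $L^1$ norm. For fixed $w\in L^1$, we have $\cU_\eps w\to w$ in $L^1$. When $w$ is a control, we extend it by a fixed element of $U$ instead of zero.

\begin{proposition}[Unfolding]
\label{prop:unfolding}
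There is a constant $C$ such that, for all $R>0$ and all $u_\eps\in\Uad$,
\[
\limsup_{\eps\to0}\big|j^R(\cU_\eps u_\eps)-j_\eps(u_\eps)\big|\le\omega(C/R).
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}
\label{eq:commute}
\|\cU_\eps\widetilde\cG_\eps g-\cG^R\cU_\eps g\|_1\le C\|g\|_\infty\big(R^{-1}+R\sqrt\eps\big).
\end{equation}
The ages $a>A-R\sqrt\eps$ contribute $O(R\sqrt\eps)\|g\|_\infty$. At the other ages, the substitution $a'=a-s+\sqrt\eps\,\xi'$ gives
\[
(\cU_\eps\widetilde\cG_\eps g)(t,a,\xi)=\int_0^t\int_\R\Gamma_s(\xi-\xi')H_sg(t-s,a-s+\sqrt\eps\,\xi')\,d\xi'\,ds .
\]
The integrand equals that of $\cG^R\cU_\eps g$ whenever $0\le\xi'<R$ and $s\notin[a,a+R\sqrt\eps]$. The remaining values of $\xi'$ are controlled by
\[
\frac1R\int_0^R\int_{\R\setminus[0,R)}\Gamma_s(\xi-\xi')\,d\xi'\,d\xi\le\frac1R\int_\R|\eta|\Gamma_s(\eta)\,d\eta\le\frac{2\sqrt T}R .
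\]
This proves \eqref{eq:commute}.

Choose a sequence realizing the upper limit. By Lemma~\ref{lem:compactness} we may assume that the states satisfy $y_\eps\rightsquigarrow y$. Lemmas~\ref{lem:couplings} and~\ref{lem:inflow}, together with \eqref{eq:gaussian}, give
\[
y_\eps=\cS_0b[y]+\widetilde\cG_\eps\big(F-\cA(E_y)y_\eps-\cK(u_\eps)y_\eps\big)+o(1).
\]
Put $Y_\eps=\cU_\eps y_\eps$ and $v_\eps=\cU_\eps u_\eps$. Applying $\cU_\eps$ and using \eqref{eq:commute}, we obtain
\[
Y_\eps=\cS_0b[y]+\cG^R\big(F-\cA(E_y)Y_\eps-\cK(v_\eps)Y_\eps\big)+O(1/R)+o(1).
\]
Moving the age shift onto the test function shows that $\av{Y_\eps}\rightsquigarrow y$. By Lemma~\ref{lem:couplings}, we may therefore replace $y$ by $\av{Y_\eps}$ in the last display. Lemma~\ref{lem:stability} then places $Y_\eps$ within $C/R+o(1)$ of the lifted state of $v_\eps$.

Finally, $J(Y_\eps,v_\eps)-J(y_\eps,u_\eps)\to0$. For the running cost, change variables in $a$ and use the continuity of translations in $L^1(Q;C(B\times U))$. For the observations, both $\cO\av{Y_\eps}$ and $\cO y_\eps$ tend to $\cO y$. The result follows from \eqref{eq:modulus}.
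\end{proof}

\begin{proposition}[Folding]
\label{prop:folding}
Let $v:Q\times\T_R\to U$ be a Borel control. Every sequence $\eps\to0$ has a subsequence along which, for almost every $\vartheta\in\T_R$, the controls
\[
u_\eps(t,a,x)=v\big(t,a,x,\vartheta+(a-t)/\sqrt\eps\big)
\]
satisfy $j_\eps(u_\eps)\to j^R(v)$. In particular, $j_\eps(u)\to j_0(u)$ for each fixed $u\in\Uad$.
\end{proposition}

\begin{proof}
Define $(\cF_\eps w)(t,a,x,\vartheta)=w(t,a,x,\vartheta+(a-t)/\sqrt\eps)$. This is an isometry of $L^1(Q\times\T_R)$. It preserves products and fixes functions independent of the last variable. For $w\in L^1$ and $\phi\in C[0,A]$,
\begin{equation}
\label{eq:RL}
\int_\cI\phi\,\cF_\eps w\,da\to\int_\cI\phi\av w\,da\quad\text{in }L^1((0,T)\times\Omega\times\T_R).
\end{equation}
For trigonometric polynomials in the last variable this is the Riemann--Lebesgue lemma, and the general case follows by density.

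Substituting $a'=a-s-\sqrt\eps\,\eta$, we find
\[
(\widetilde\cG_\eps\cF_\eps g)(t,a,\vartheta)=\int_0^t\int_\R\Gamma_s(\eta)H_s\,g\Big(t-s,\,a-s-\sqrt\eps\,\eta,\,\vartheta+\frac{a-t}{\sqrt\eps}-\eta\Big)\,d\eta\,ds .
\]
Without the shift $\sqrt\eps\,\eta$ in the age argument, this is $\cF_\eps\cG^Rg$. Continuity of translations gives $\widetilde\cG_\eps\cF_\eps g-\cF_\eps\cG^Rg\to0$ in $L^1$ for each fixed $g$.

Let $Y$ be the lifted state of $v$, and put $w_\eps=\cF_\eps Y$. Applying $\cF_\eps$ to \eqref{eq:mild-lifted} yields
\[
w_\eps=\cS_0b[\av Y]+\widetilde\cG_\eps\big(F-\cA(E_{\av Y})w_\eps-\cK(u_\eps)w_\eps\big)+o(1)
\]
in $L^1(Q\times\T_R)$. Apply \eqref{eq:RL} to $Y$ and to $\ell(\cdot,Y,v)$. Along a subsequence and for almost every $\vartheta$, the error above tends to zero in $L^1(Q)$, we have $w_\eps\rightsquigarrow\av Y$, and $J(w_\eps,u_\eps)\to J(Y,v)$.

Fix such a $\vartheta$. By Lemmas~\ref{lem:couplings} and~\ref{lem:inflow} and by \eqref{eq:gaussian}, $w_\eps$ satisfies \eqref{eq:mild} up to $o(1)$. Lemma~\ref{lem:stability} and \eqref{eq:modulus} complete the proof.
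\end{proof}

\subsection{The limit theorem}

\begin{theorem}[Limit of the optimal values]
\label{thm:limit}
Under Assumptions~\ref{ass:diffusion}--\ref{ass:cost}, every ageing scheme satisfies
\[
\lim_{\eps\to0}V_\eps=W,\qquad W\le W_R\le W+\omega(C/R).
\]
For the age-class model, the same holds if the controls must be constant in age on each class.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:folding} gives $\limsup V_\eps\le W$. Applied to controls with $j_\eps(u_\eps)\le V_\eps+\eps$, Proposition~\ref{prop:unfolding} gives
\[
W\le W_R\le\liminf_{\eps\to0}V_\eps+\omega(C/R).
\]
Letting $R\to\infty$ proves the first assertion, and the second follows.

For the last statement only the upper bound needs proof. Since $j^R$ is continuous in $L^1$, we may take $v$ Lipschitz. The folded control then has Lipschitz constant $O(\eps^{-1/2})$ in age. Averaging it over classes of length $2\eps$ changes it by $O(\sqrt\eps)$. By Lemma~\ref{lem:stability} and \eqref{eq:modulus}, its cost changes by $o(1)$.
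\end{proof}

Call $(u_\eps)$ \emph{asymptotically optimal} if $j_\eps(u_\eps)\to W$. Let $\mathrm{TV}(u)$ be the essential variation of $u(t,\cdot,x)$, integrated over $(t,x)$. For classwise constant controls it equals $\sum_i\|u_{i+1}-u_i\|_1$.

\begin{corollary}[Forced oscillation]
\label{cor:oscillation}
If $W<V$, there is $c>0$ such that every asymptotically optimal family satisfies $\liminf_{\eps\to0}\sqrt\eps\,\mathrm{TV}(u_\eps)\ge c$.
\end{corollary}

\begin{proof}
Fix $R$ with $\omega(C/R)\le(V-W)/2$. By Proposition~\ref{prop:unfolding}, $j^R(\cU_\eps u_\eps)\le(V+W)/2+o(1)$. On the other hand, $j^R(u_\eps)=j_0(u_\eps)\ge V$. Since $j^R$ is uniformly continuous in $L^1$, the lower limit of $\|\cU_\eps u_\eps-u_\eps\|_1$ exceeds a positive constant independent of the family. This distance is at most $R\sqrt\eps\,(\mathrm{TV}(u_\eps)+C)$.
\end{proof}

\section{Concavity, adjoint bounds, and the gap}
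\label{sec:criteria}

\subsection{Concave running costs}

\begin{theorem}[No gap for concave costs]
\label{thm:concave}
Let Assumptions~\ref{ass:diffusion}--\ref{ass:cost} hold. If $y\mapsto\ell(t,a,x,y,u)$ is concave for almost all $(t,a,x)$ and all $u\in U$, then $W=V$.
\end{theorem}

\begin{proof}
Fix $R$ and a Borel control $v$ with lifted state $Y$. We show that $V\le j^R(v)$.

\emph{A random control.} Let $(X_t)$ be Brownian motion on $\T_R$ with generator $\partial_{\xi\xi}$ and uniform initial law. Put $u^X(t,a,x)=v(t,a,x,X_t)$. With births and feedback frozen, solve
\begin{equation}
\label{eq:frozen}
y^X=\cS_0b[\av Y]+\cG_0\big(F-\cA(E_{\av Y})y^X-\cK(u^X)y^X\big).
\end{equation}
Picard iteration gives a uniformly bounded, jointly measurable solution that is adapted to $X$.

For a bounded adapted field $w$, put $(\Pi w)(t,a,x,\xi)=\E[w(t,a,x)\mid X_t=\xi]$. For bounded $\psi$, the Markov property and the symmetry of $P_s$ give
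\[
\E[w(t-s)\psi(X_t)]=\E[w(t-s)(P_s\psi)(X_{t-s})]=\av{\psi\,P_s(\Pi w)(t-s)} .
\]
Thus $\Pi\cG_0=\cG^R\Pi$. Also $\Pi(\cK(u^X)w)=\cK(v)\Pi w$. It follows that $\Pi y^X$ and $Y$ solve the same linear Volterra equation, so they coincide. Consequently $\E y^X=\av Y$, and the conditional Jensen inequality gives
\begin{equation}
\label{eq:jensen}
\E\int_Q\ell(\cdot,y^X,u^X)\le\int_Q\av{\ell(\cdot,Y,v)} .
\end{equation}

\emph{Independent cohorts.} Take independent copies $X^i$, $i\in\mathbb Z$. Define $(u_N,y_N)=(u^{X^i},y^{X^i})$ on the strip $i\le N(a-t)<i+1$. Since $\cG_0$ acts separately on each cohort, this pair satisfies \eqref{eq:frozen}.

At fixed $(t,x)$, the integral $\int_\cI\phi y_N\,da$ is a sum of $O(N)$ independent terms of size $O(1/N)$. Its variance is therefore $O(1/N)$. The running cost is also a sum of independent terms. They are bounded by the integrals of one $L^1(Q)$ function over the strips, so its variance tends to zero too. Hence we can choose a subsequence and a sample for which
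\[
y_N\rightsquigarrow\av Y,\qquad\int_Q\ell(\cdot,y_N,u_N)\to\E\int_Q\ell(\cdot,y^X,u^X).
\]
By Lemma~\ref{lem:couplings}, $y_N$ satisfies the exact equation with control $u_N$, up to $o(1)$ in $L^1$. Lemma~\ref{lem:stability}, \eqref{eq:modulus} and \eqref{eq:jensen} give $V\le\lim j_0(u_N)\le j^R(v)$.
\end{proof}

We will twice use the function $\Phi(r)=r-1-\log r$. It satisfies
\begin{equation}
\label{eq:Phi}
0\le\Phi(r)\le\big(\tfrac12+|\log r|\big)(r-1)^2,\qquad r>0 .
\end{equation}
For $r\ge1$ this follows from $\Phi''\le1$, and for $r<1$ from the series $\Phi(r)=\sum_{i\ge2}(1-r)^i/i$. If $Dr=wr$, then $D\Phi(r)=w(r-1)$.

\begin{theorem}[Necessity of concavity]
\label{thm:converse}
Suppose that $f\in C^2(\R^n)$ is not concave. There is a non-spatial model with one control, no feedback and $\Psi=0$ that has a gap for a running cost
\[
f(y)+\tfrac\alpha2u^2+\ell_1(t,a,y,u),
\]
where $\alpha>0$ and $\ell_1$ is smooth and affine in $(y,u)$.
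\end{theorem}

\begin{proof}
Choose $y_*\ne0$ and $e$ with $\alpha:=f''(y_*)[e,e]>0$. If $e$ is parallel to $y_*$, take $e=y_*$. There is then a linear form $e^*$ with $e^*(e)=e^*(y_*)=1$. Set
\[
K_1y=-e^*(y)e,\quad\cA=0,\quad F=0,\quad\cB=A^{-1}\mathrm{Id},\quad y^0=y_*,\quad U=[-\eta,\eta].
\]
The states are $y=y_*+(r-1)e$, where $Dr=ur$, $r|_{t=0}=1$, and $r(t,0)$ is the mean of $r$ over age. By comparison, $|\log r|\le\eta T$.

By dilating fixed test functions, choose $T=A$ and $\zeta,z\in C_c^\infty(Q)$ such that
\[
|D\zeta|\le\tfrac14,\qquad\zeta=2\text{ on }\operatorname{supp}z,\qquad\int(Dz)^2<2\int z^2 .
\]
Let $\tilde f(y)=f(y)-f(y_*)-f'(y_*)(y-y_*)$, and take
\[
\ell=\tilde f(y)+\alpha\big(\tfrac12u^2+\zeta u+(e^*(y)-1)D\zeta\big).
\]
In the exact model, two integrations by parts give
\[
\int\big(\zeta u+(r-1)D\zeta\big)=-\int\zeta u(r-1)=\int\Phi(r)D\zeta .
\]
For small $\eta$ we have $\tilde f(y)\ge\frac\alpha4(r-1)^2$ and $\Phi(r)\le(r-1)^2$. Hence $V=j_0(0)=0$.

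In the lifted model take $R=2\pi$ and $w=Dz+z$. For small $\theta$, the function $r=1+\theta z\cos\xi$ is generated by the admissible control $v=\theta w\cos\xi/r$. Its cost is
\[
\frac{\alpha\theta^2}4\int(z^2+w^2-4wz)+o(\theta^2)=\frac{\alpha\theta^2}4\int\big((Dz)^2-2z^2\big)+o(\theta^2),
\]
which is negative for small $\theta\ne0$.
\end{proof}

\subsection{Tracking costs and the adjoint}

Consider the cost \eqref{eq:tracking}. Fix $\bar u\in\Uad$, with exact state $\bar y$. For bounded $g$, let $y_g$ be the exact state with control $\bar u$ and source $F+g$. We call $\bar p\in L^1(Q;\R^n)$ the \emph{adjoint} at $\bar u$ if
\begin{equation}
\label{eq:adjoint}
J(y_g,\bar u)=J(\bar y,\bar u)+\int_Q\bar p\cdot g+o(\|g\|_\infty).
\end{equation}
The feedback responds to $g$ in this definition, so $\bar p$ corresponds to the feedback-corrected adjoint of \cite{YWL}. The switching function has components $S_j=\alpha\bar u_j-\bar p\cdot K_j\bar y$. We call $\bar u$ \emph{stationary} if $\int_QS\cdot(u-\bar u)\ge0$ for all $u\in\Uad$.

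Let $Y$ be the lifted state of a control $v$. Averaging \eqref{eq:mild-lifted} shows that $\av Y=y_g$ with $g=-\av{\cK(v-\bar u)Y}$. Therefore
\begin{equation}
\label{eq:split}
j^R(v)=J(y_g,\bar u)+\frac\gamma2\|C_I(Y-\av Y)\|_2^2+\alpha\int_Q\bar u\cdot\av{v-\bar u}+\frac\alpha2\|v-\bar u\|_2^2 .
\end{equation}

\begin{theorem}[Adjoint criterion]
\label{thm:adjoint}
Suppose that $\cA,\cB$ are independent of $E$, and that the cost is \eqref{eq:tracking} with $C_I=\mathrm{Id}$ and $\gamma>0$. Let $\bar u$ be stationary, with an adjoint satisfying
\[
\sum_j|K_j^\top\bar p|^2\le\varrho^2\alpha\gamma\quad\text{a.e.},\qquad0\le\varrho\le1 .
\]
Then $W=V=j_0(\bar u)$. If $\varrho<1$, every asymptotically optimal family converges to $\bar u$ in $L^2(Q)$.
\end{theorem}

\begin{proof}
The map $g\mapsto y_g$ is affine and the cost is quadratic. Thus the remainder in \eqref{eq:adjoint} is exactly $\frac\gamma2\|y_g-\bar y\|_2^2+\frac12|\cO(y_g-\bar y)|^2$. With $w=v-\bar u$ and $Z=Y-\bar y$, identity \eqref{eq:split} becomes
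\begin{equation}
\label{eq:exact}
j^R(v)-j_0(\bar u)=\frac12|\cO\av Z|^2+\int_Q\Big\langle S\cdot w+\frac\alpha2|w|^2+\frac\gamma2|Z|^2-\bar p\cdot\cK(w)Z\Big\rangle .
\end{equation}
The term containing $S$ is nonnegative because $\av v\in\Uad$. Moreover $|\bar p\cdot\cK(w)Z|\le\frac12\varrho^2\alpha|w|^2+\frac\gamma2|Z|^2$. Hence
\[
j^R(v)-j_0(\bar u)\ge\frac\alpha2(1-\varrho^2)\|v-\bar u\|_2^2,
\]
which proves the first claim. For the second, take $v=\cU_\eps u_\eps$ and note that $\|\cU_\eps u_\eps-\bar u\|_2=\|u_\eps-\bar u\|_2+o(1)$. Apply Proposition~\ref{prop:unfolding} and let $R\to\infty$.
\end{proof}

The next test allows nonlinear feedback.

\begin{proposition}[Single-mode test]
\label{prop:mode}
For the cost \eqref{eq:tracking}, let $\bar u$ be an optimal control of the exact problem, with adjoint $\bar p$. Let $w\in L^\infty(Q;\R^m)$ satisfy $\bar u\pm\theta w\in\Uad$ for small $\theta$. For $k>0$, let $z$ be the mild solution of
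\[
Dz+Lz+\big(k^2+\cA(E_{\bar y})+\cK(\bar u)\big)z=-\cK(w)\bar y,\qquad z|_{t=0}=0,\quad z|_{a=0}=0 .
\]
Then $W<V$ whenever
\[
\cQ_k(w):=\int_Q\big(\alpha|w|^2+\gamma|C_Iz|^2-2\bar p\cdot\cK(w)z\big)<0 .
\]
\end{proposition}

\begin{proof}
Take $R=2\pi/k$ and $v=\bar u+\theta w\cos k\xi$. The fluctuation $Y'=Y-\av Y$ satisfies
\[
Y'=-\cG^R\Big(\big(\cA(E_{\av Y})+\cK(\bar u)\big)Y'+\theta\cK(w)\big(Y\cos k\xi-\av{Y\cos k\xi}\big)\Big).
\]
Gronwall's inequality gives $\|Y'\|_\infty=O(\theta)$. Thus $g=-\theta\cK(w)\av{Y'\cos k\xi}$ is uniformly $O(\theta^2)$, and Lemma~\ref{lem:stability} gives $\av Y\to\bar y$ in $L^1$.

Divide the equation by $\theta$ and apply Gronwall's inequality in $L^1$. We obtain $Y'/\theta\to z\cos k\xi$ and $g/\theta^2\to-\frac12\cK(w)z$, boundedly and in $L^1$. Substitution in \eqref{eq:adjoint} and \eqref{eq:split} yields $j^R(v)=V+\frac14\theta^2\cQ_k(w)+o(\theta^2)$.
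\end{proof}

\section{Sharpness, dissipative schemes, and examples}
\label{sec:examples}

All examples in this section concern the scalar Lotka--McKendrick problem
\begin{equation}
\label{eq:scalar}
\begin{gathered}
Dy+\mu(a)y+K(a)uy=0,\qquad y(t,0)=\int_\cI\beta(a)y\,da,\qquad y(0,a)=y^0(a),\\
J=\frac\gamma2\int_Q(y-y_d)^2+\frac12\int_Qu^2,
\end{gathered}
\end{equation}
with bounded data. We treat the non-spatial case. By Lemma~\ref{lem:mixing}, Theorem~\ref{thm:gap} and Propositions~\ref{prop:harvest} and~\ref{prop:ratio} also hold on any bounded Lipschitz domain, with $x$-dependent controls, for $L=-\sigma\Delta$ and $\sigma$ sufficiently large.

\subsection{A smooth problem at the threshold}

\begin{theorem}[Sharpness of the adjoint criterion]
\label{thm:gap}
Let $0<\delta\le1/100$. There is a problem \eqref{eq:scalar} with $\gamma=1$, $K=-1$, $U=[0,2]$, a smooth target, and smooth data $\mu,\beta\ge0$ and $y^0>0$, with the following properties.
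\begin{enumerate}
\item[(i)] It has a unique optimal control $\bar u$. This control is smooth, and $j_0(u)\ge V+\frac\delta2\|u-\bar u\|_2^2$ for all $u\in\Uad$.
\item[(ii)] The control $\bar u$ is stationary, and its adjoint satisfies $\|\bar p\|_\infty=1+\delta$.
\item[(iii)] $W<V$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The data.} Put $\kappa=1+\delta$, fix $\Lambda>\pi/\sqrt{2\delta}$, and let $T=5\Lambda$ and $A=7\Lambda$. Choose smooth functions on $\R$ such that
\begin{itemize}
\item $0\le\mu\le\kappa$, $\operatorname{supp}\mu\subset(\Lambda,6\Lambda)$, and $\mu=\kappa$ on $[3\Lambda,5\Lambda]$;
\item $\beta\ge0$, $\operatorname{supp}\beta\subset(0,\Lambda)$, and $\int\beta=1$;
\item $1\le y^0\le4$, $y^0=1$ on $[3\Lambda,4\Lambda]$, and $y^0=4$ outside $(2\Lambda,5\Lambda)$;
\item $0\le\zeta\le1$, $\zeta(t)=1$ for $t\le T-\frac14$, and $\zeta=0$ near $T$.
\end{itemize}
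Using these extensions to $\R$, define
\begin{gather*}
\bar u=\zeta(t)\mu(a),\qquad
\bar y=y^0(a-t)\exp\Big(-\int_0^t(1-\zeta(s))\mu(a-t+s)\,ds\Big),\\
\bar p=-\bar u/\bar y,\qquad y_d=\bar y-D\bar u/\bar y .
\end{gather*}
Since $\bar y=4$ for $a\le\Lambda$, the renewal condition holds, and $\bar y$ is the state of $\bar u$. Direct differentiation gives
\begin{equation}
\label{eq:example-adjoint}
-D\bar p+(\mu-\bar u)\bar p=\bar y-y_d .
\end{equation}
The function $\bar p$ vanishes near $a=0$, $a=A$ and $t=T$. Integration by parts shows that it is the adjoint. The switching function is $S=\bar u+\bar p\bar y=0$.

Let $Q_1=[0,4\Lambda]\times[0,6\Lambda]$. We claim that
\begin{equation}
\label{eq:example-bounds}
\bar y\ge1\text{ on }Q,\qquad\bar u\le\bar y/2\text{ on }Q\setminus Q_1 .
\end{equation}
If $t\le4\Lambda$ or $a-t\ge2\Lambda$, the exponential factor equals one. Such a point lies outside $Q_1$ only if $a>6\Lambda$, where $\bar u=0$. At all other points, $\bar y\ge4e^{-\kappa/4}>3$. This proves the claim.

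On the parallelogram $Q_0=\{0<t<\Lambda,\ 3\Lambda<a-t<4\Lambda\}$ we have
\[
\bar y=1,\qquad\bar u=\mu=\kappa,\qquad\bar p=-\kappa .
\]
Together with \eqref{eq:example-bounds}, this proves (ii).

\emph{Global optimality.} Let $u=\bar u+w$ have state $y=r\bar y$, and put $Z=y-\bar y$. Then $Dr=wr$, $r(t,0)=\int\beta r\,da$ and $r|_{t=0}=1$. Comparison with $e^{\pm2t}$ gives $|\log r|\le10\Lambda$. Identity \eqref{eq:exact}, whose derivation did not use the bound on $\bar p$, reads
\[
j_0(u)-j_0(\bar u)=\int_Q\Big(\frac12w^2+\frac12Z^2-\bar uw(r-1)\Big).
\]
Put $\nu=2\delta\min\{1,\,5-t/\Lambda,\,7-a/\Lambda\}$. This function is nonnegative, equals $2\delta$ on $Q_1$, vanishes at $t=T$ and at $a=A$, and satisfies $|D\nu|\le2\delta/\Lambda$. Integrating $\nu D\Phi(r)$ by parts and using \eqref{eq:Phi} and \eqref{eq:example-bounds}, we get
\[
\int_Q\nu w(r-1)=-\int_Q\Phi(r)D\nu-\int_0^T\nu(t,0)\Phi(r(t,0))\,dt\le21\delta\int_{Q\setminus Q_1}Z^2 .
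\]
Consequently
\[
j_0(u)-j_0(\bar u)\ge\int_Q\Big(\frac12w^2+\frac12Z^2-\frac{\bar u-\nu}{\bar y}\,wZ-21\delta\,\mathbf1_{Q\setminus Q_1}Z^2\Big).
\]
By \eqref{eq:example-bounds}, $|\bar u-\nu|/\bar y$ is at most $1-\delta$ on $Q_1$ and at most $\frac12$ elsewhere. Since $21\delta<\frac14$, the integrand is at least $\frac\delta2w^2$ everywhere. This proves (i).

\emph{The gap.} For $z\in C_c^\infty(Q_0)$ put $w=Dz+z$. This pair satisfies the hypotheses of Proposition~\ref{prop:mode} with $k=1$, and
\begin{equation}
\label{eq:negative}
\cQ_1(w)=\int(w^2+z^2-2\kappa wz)=\int\big((Dz)^2-2\delta z^2\big).
\end{equation}
Each characteristic crosses $Q_0$ in time $\Lambda$. The infimum of $\int(Dz)^2/\int z^2$ is therefore $\pi^2/\Lambda^2<2\delta$. Thus \eqref{eq:negative} is negative for some $z$, which proves (iii).
\end{proof}

\subsection{Dissipative schemes of arbitrary order}

The age-class model is the first-order upwind semi-discretization. We now show that raising the order does not remove the gap.

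Take the non-spatial problem just constructed. Let $h=A/N$, $a_l=lh$ for $1\le l\le N$, and $(y,z)_h=h\sum_ly_lz_l$. Smooth functions are identified with their samples. Consider
\[
\dot y+D_hy+(\mu-u)y=0,\quad y(0)=y^0,\qquad
j^{\rm fd}_h(u)=\frac12\int_0^T\big(\|y-y_d\|_h^2+\|u\|_h^2\big)\,dt,
\]
with measurable controls $u_l(t)\in[0,2]$. The real matrix $D_h$ includes the discrete boundary conditions.

\begin{assumption}[Dissipative scheme]
\label{ass:fd}
(a) For $\Lambda/2\le a_l\le A-\Lambda/2$, we have $(D_hy)_l=h^{-1}\sum_jc_jy_{l+j}$ with a fixed finite stencil. The other rows, which carry the renewal and outflow conditions, involve no nodes in $[3\Lambda,5\Lambda]$.

(b) The symbol $\hat c(\vartheta)=\sum_jc_je^{ij\vartheta}$ satisfies $\hat c(0)=0$, $\hat c'(0)=i$, and $\operatorname{Re}\hat c(\vartheta)>0$ for small $\vartheta>0$.

(c) The operators $e^{-tD_h}$, $0\le t\le T$, are bounded uniformly in $h$. The discrete state $\bar y_h$ of $\bar u$ satisfies $\int_0^T\|\bar y_h-\bar y\|_h^2\,dt\to0$.
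\end{assumption}

\begin{theorem}[Gap for dissipative schemes]
\label{thm:schemes}
Under Assumption~\ref{ass:fd}, $\displaystyle\limsup_{h\to0}\,\inf_uj^{\rm fd}_h(u)<V$.
\end{theorem}

\begin{proof}
Let $\vartheta_h$ be the least positive solution of $\operatorname{Re}\hat c(\vartheta)=h$. It exists for small $h$ and tends to zero. Since $\operatorname{Re}\hat c(\vartheta)=O(\vartheta^2)$, we also have $h/\vartheta_h\to0$. Put
\[
\varphi_l(t)=l\vartheta_h-t\,h^{-1}\operatorname{Im}\hat c(\vartheta_h),\qquad
\mathcal L_h=\partial_t+D_h+\mu-\bar u .
\]
Choose $z$ and $w=Dz+z$ making \eqref{eq:negative} negative. Since $\mu=\bar u$ on $Q_0$, Taylor expansion of $z$ gives, uniformly,
\[
\mathcal L_h(ze^{i\varphi})=e^{i\varphi}\big(\partial_tz+z-i\hat c'(\vartheta_h)\partial_az+O(h)\big)=we^{i\varphi}+o(1).
\]

For small $\theta$, let $u=\bar u+\theta w\cos\varphi$, and let $\bar y_h+e$ be its discrete state. Then $e(0)=0$ and
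\[
\mathcal L_he=\theta w(\bar y_h+e)\cos\varphi .
\]
Recall that $\bar y=1$ on the support of $w$. By (c) and Duhamel's formula, $e=O(\theta)$, and then
\[
e=\theta z\cos\varphi+O(\theta^2)+o(1)
\]
in the discrete $L^2(Q)$ norm. The $O$-terms are uniform in $h$, and $o(1)$ refers to $h\to0$ with $\theta$ fixed.

The function $\bar p$ is supported in the rows given by the stencil, so $D_h^\top\bar p=-\partial_a\bar p+O(h)$. By \eqref{eq:example-adjoint} and (c),
\[
\int_0^T(\bar y_h-y_d,e)_h\,dt=\int_0^T(\bar p,\mathcal L_he)_h\,dt+o(1).
\]
Now expand the cost. The terms of order $\theta$ cancel because $\bar u+\bar p\bar y=0$. What remains is
\[
j^{\rm fd}_h(u)-j^{\rm fd}_h(\bar u)=\frac{\theta^2}2\int_0^T\big(w^2+z^2-2\kappa wz,\ \cos^2\varphi\big)_h\,dt+O(\theta^3)+o(1).
\]
Summation by parts replaces $\cos^2\varphi$ by $\frac12$, with an error $O(h/\vartheta_h)$. Since $j^{\rm fd}_h(\bar u)\to V$, the upper limit in the statement is at most $V+\frac14\theta^2\cQ_1(w)+C|\theta|^3$. This is less than $V$ for small $\theta\ne0$.
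\end{proof}

\subsection{Pure harvesting}

In Theorem~\ref{thm:gap} the control promotes growth. A gap can also occur when the control only removes individuals.

\begin{proposition}[A harvesting gap]
\label{prop:harvest}
There is a problem \eqref{eq:scalar} with $K\ge0$, $U=[0,5]$, $y^0\ge0$ and $y_d\ge0$ for which $W<V$.
\end{proposition}

\begin{proof}
The function $s(4-s)/(1-e^{-s})$ tends to $4$ as $s\to0$, vanishes at $s=4$, and exceeds $4$ at $s=1$. Its maximum $\lambda$ on $(0,4]$ is therefore attained at some $s_*\in(0,4)$. For $e^{-10}\le y\le1$ put
\[
c(y)=\min\Big\{\tfrac12(w_1^2+w_2^2)-\lambda e^{-w_1}:\ w_1,w_2\in[0,5],\ e^{-w_1-w_2}=y\Big\}.
\]
At $y_*=e^{-4}$, the minimized expression exceeds its value at $w_1=0$ by $\lambda(1-e^{-w_1})-w_1(4-w_1)$. So both $(0,4)$ and $(s_*,4-s_*)$ are minimizers. Varying $w_2$ in each of them gives, for small $\eta>0$,
\[
c(y_*+\eta)\le c(y_*)-\frac{4\eta}{y_*}+O(\eta^2),\qquad
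c(y_*-\eta)\le c(y_*)+\frac{(4-s_*)\eta}{y_*}+O(\eta^2).
\]
Fix $\eta$ such that $c_*:=\frac12\big(c(y_*+\eta)+c(y_*-\eta)\big)<c(y_*)$.

Take $\mu=\beta=0$, $y^0=\mathbf1_{(0,1)}$, $K=\mathbf1_{(1,2)\cup(3,4)}$ and $T=A=4+\Lambda/\gamma$. The population occupies the band $0<a-t<1$. On this band let $y_d=\lambda/\gamma$ for $2<a<3$, and $y_d=y_*$ for $a>4$. Put $y_d=0$ everywhere else.

For a given cohort, let $w_1,w_2$ be the integrals of the control over the two harvesting windows. Expanding the square on $2<a<3$ and using the Cauchy--Schwarz inequality in each window, we obtain
\[
V-\frac{\lambda^2}{2\gamma}\ge\min_y\Big\{c(y)+\frac\Lambda2(y-y_*)^2\Big\}.
\]
Since $c$ is bounded and lower semicontinuous, the right-hand side tends to $c(y_*)$ as $\Lambda\to\infty$. Fix $\Lambda$ so that it exceeds $c_*$.

In the lifted model, use the windowwise constant control realizing $c(y_*+\eta)$ on one half of $\T_R$, and the one realizing $c(y_*-\eta)$ on the other half. Use zero control off the band and outside the windows. A bounded step function $\psi$ with two jumps satisfies $\|P_s\psi-\psi\|_1\le C/R$ for $s\le4$. By Duhamel's formula, up to age $4$ the state is within $C/R$ in $L^1(\T_R)$ of the state without $\xi$-diffusion. The constant does not depend on $\gamma$.

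After age $4$ the state solves the heat equation. Its mean is $y_*+O(1/R)$, and its variance is at most $e^{-8\pi^2(a-4)/R^2}$. Hence
\[
W-\frac{\lambda^2}{2\gamma}\le c_*+\frac CR+\frac{C\Lambda}{R^2}+\gamma(2+R^2).
\]
Choose $R$ large and then $\gamma$ small.
\end{proof}

\subsection{An arbitrarily large ratio}

In the last example the lifted control keeps a small fraction of the cohorts at full size. These later repopulate the others through diffusion in $\xi$.

\begin{proposition}[Unbounded ratio]
\label{prop:ratio}
For all sufficiently large $\Lambda$, there is a problem \eqref{eq:scalar} with $\mu=1$, $K=-1$ and $U=[-3,3]$ such that
\[
V\ge\Lambda^2/2,\qquad W\le32\Lambda .
\]
\end{proposition}

\begin{proof}
Take $\beta=0$, $y^0=\mathbf1_{(0,1)}$, $\gamma=1/\Lambda$, $T=\Lambda^2+\Lambda$ and $A=T+1$. Let $y_d=\psi(t):=\exp((t-\Lambda^2)_+)$ on the band $0<a-t<1$, and $y_d=0$ elsewhere.

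In the exact model, a cohort in the band has density $y(t)=\exp(\int_0^tu-t)$. If $y(t)\ge1$ at some $t\ge T-1$, then $\int_0^tu^2\ge t\ge\Lambda^2$. Otherwise its tracking cost is at least $(e^{\Lambda-1}-1)^2/(2\Lambda)$. For large $\Lambda$, both cases give a cost of at least $\Lambda^2/2$.

For the lifted model take $R=\Lambda$. Choose a rounded triangular wave $\varphi\in W^{2,\infty}(\T_R)$ with $-\Lambda\le\varphi\le0$, $|\varphi'|\le1$ and $|\varphi''|\le1$, such that $|\varphi'|=1$ outside two intervals of length $2$. Put
\[
\lambda(t)=\big(\min\{1,\ t/\Lambda,\ (\Lambda^2-t)/\Lambda\}\big)_+ .
\]
On the band, $Y=\psi(t)e^{\lambda(t)\varphi(\xi)}$ is the state of
\[
v=1+\psi'/\psi+\lambda'\varphi-\lambda\varphi''-\lambda^2(\varphi')^2 .
\]
Take $v=0$ off the band. On the band, $-2\le v\le3$ for $t<\Lambda^2$, and $v=2$ afterwards. For $\Lambda<t<\Lambda^2-\Lambda$, the control vanishes outside a fraction $4/\Lambda$ of the circle. The control cost is therefore at most $\frac92(3\Lambda+4\Lambda)$.

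Finally, $|Y-y_d|\le1$ before time $\Lambda^2$, and $Y=y_d$ afterwards. The tracking cost is at most $\Lambda/2$, and the total is at most $32\Lambda$.
\end{proof}

\appendix
\section{Verification of the schemes and spatial reduction}

\subsection{The two ageing schemes}
\label{app:schemes}

Since $L$ is independent of age, the spatial and ageing evolutions commute. Duhamel's formula gives \eqref{eq:mild} with the following kernels.

\paragraph{Age classes.}
Let $\pi_\tau(i)=e^{-\tau}\tau^i/i!$ for $i\ge0$, and $\pi_\tau(i)=0$ for $i<0$. For $a$ in class $i$ and $a'$ in class $j$,
\[
G_\eps(s,a,a')=h^{-1}\pi_{s/h}(i-j),\qquad q_\eps(s,a)=h^{-1}\pi_{s/h}(i-1).
\]
The inequalities in \eqref{eq:S1} are immediate. The identity says that the constant $1$ solves the pure ageing equations with inflow $1$.

By Stirling's formula, the centred and normalized histogram of the Poisson law converges pointwise to the Gaussian density. By Scheff\'e's lemma it converges in $L^1$. The age displacement has mean $s$ and variance $hs=2\eps s$. The position of $a'$ within its class produces a shift of at most $h=o(\sqrt h)$. This proves \eqref{eq:S2}.

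\paragraph{Age diffusion.}
Let $G_\eps$ be the Green function of $D-\eps\partial_{aa}$ with the homogeneous form of \eqref{eq:viscous}, and let $q_\eps(s,a)=G_\eps(s,a,0)$. These kernels are nonnegative by the maximum principle. In the absence of inflow, the mass of a nonnegative solution has derivative $-y(t,A)\le0$. The constant $1$ is a solution with inflow $1$. This proves \eqref{eq:S1}.

Let $G_\eps^{\rm D}$ be the Dirichlet Green function. It lies below both $G_\eps$ and $\Gamma_{\eps s}(a-a'-s)$. To prove \eqref{eq:S2}, it therefore suffices to show that the integrals of all three kernels over $\cI^2$ tend to $(A-s)_+$.

This is clear for the Gaussian. Next, $\int_\cI G_\eps^{\rm D}\,da$ is the probability that $a'+\tau+\sqrt{2\eps}\,B_\tau$ stays in $\cI$ for $\tau\le s$, where $B$ is standard Brownian motion. It tends to $\mathbf1_{\{a'<A-s\}}$ almost everywhere. For $G_\eps$ only an upper bound remains. The function $e^{s+(a-s)/\sqrt\eps}$ is a supersolution of the equation and of both boundary conditions, and it is at least $1$ at $s=0$. Hence
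\[
\int_\cI G_\eps(s,a,a')\,da'\le\min\big\{1,\ e^{s+(a-s)/\sqrt\eps}\big\}.
\]
The integral of the right-hand side over $a$ tends to $(A-s)_+$.

\subsection{Fast spatial mixing}

\begin{lemma}[Spatial reduction]
\label{lem:mixing}
Add $-\sigma\Delta y$, with no-flux conditions, to a problem \eqref{eq:scalar} whose data are bounded and independent of $x$. Let a hat denote the mean over $\Omega$. For all sufficiently large $\sigma$,
\[
j_0(u)\ge j_0(\hat u)+\tfrac14\|u-\hat u\|_2^2\qquad\text{for every }u\in\Uad .
\]
Thus $V$ and the optimal controls are those of the non-spatial problem, while $W$ is at most its non-spatial value.
\end{lemma}

\begin{proof}
Put $u'=u-\hat u$ and $y'=y-\hat y$. Then $y'$ has zero initial data, satisfies the renewal condition, and solves
\[
Dy'-\sigma\Delta y'+(\mu+K\hat u)y'=-K\big(u'y-\widehat{u'y}\big).
\]
On functions of mean zero, $H_s$ has $L^2$ norm at most $e^{-c\sigma s}$. By Lemma~\ref{lem:stability}, $y$ is bounded independently of $\sigma$. The mild formulation gives
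\[
\|y'\|_2\le C\sigma^{-1/2}\|y'\|_2+C\sigma^{-1}\big(\|y'\|_2+\|u'\|_2\big).
\]
Hence $\|y'\|_2\le C\|u'\|_2/\sigma$ for large $\sigma$.

The mean $\hat y$ solves the non-spatial equation with control $\hat u$ and source $-K\widehat{u'y'}$. This source has $L^1$ norm at most $C\|u'\|_2^2/\sigma$. By orthogonality and Lemma~\ref{lem:stability},
\[
J(y,u)\ge J(\hat y,\hat u)+\tfrac12\|u'\|_2^2\ge j_0(\hat u)+\big(\tfrac12-C/\sigma\big)\|u'\|_2^2 .
\]
This proves the inequality. The assertion about $W$ follows by using lifted controls independent of $x$.
\end{proof}

\end{document}
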